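# How Much Noise Does a Low-Rank Tensor Fit?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much Gaussian noise a best Tucker approximation absorbs. Let the order $K\ge3$ and the rank $(R_1,\dots,R_K)$ be fixed, and let the dimensions $N_1,\dots,N_K$ grow proportionally. We show that the absorbed energy is asymptotically at most that absorbed by a *rank-one* approximation of a noise tensor of size $N_1R_1\times\cdots\times N_KR_K$, which is explicit. Equality holds if and only if the rank satisfies an arithmetic inequality, as almost all ranks do. In particular, Tucker rank $(m,\dots,m)$ absorbs asymptotically the same amount as CP rank $m$, namely $m$ times as much as rank one. We deduce the sharp penalty for selecting the Tucker rank of a cubical tensor. It is about $2.75$ per parameter for order three, and it exceeds Akaike's penalty for every $K\ge3$.

## 1 Introduction

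Tucker decomposition approximates a tensor by a small core multiplied by one factor matrix in each mode. The size of the core, called the Tucker rank, is usually chosen by comparing the residual errors of several candidates. Hayashi and Yoshida [12] proposed computing these errors on a random $s\times\cdots\times s$ subtensor. In experiments on low-rank tensors with Gaussian noise, they saw that small subtensors give errors that are too low. They also suggested inserting the errors into an information criterion such as AIC [1], while warning that the usual penalty might not apply.

Both observations lead to one question: *exactly how much of the noise does a given Tucker rank fit?*

For matrices the answer is classical. Each of the first few squared singular values of a standard Gaussian $s\times s$ matrix is about $4s$. A superfluous component therefore lowers the sum of squares by two per parameter, which is just what AIC charges. For tensors, the answer is known at rank one from spin glass theory. At higher ranks, each column of a factor matrix can be reused in many entries of the core, and it is unclear how much this helps. To our knowledge, the constant has not been computed.

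### 1.1 Our Contributions

For $X\in\mathbb R^{N_1\times\cdots\times N_K}$ and $R=(R_1,\dots,R_K)$, put $N=\prod_kN_k$ and

$$\ell_R(X)=\frac1N\min_{G,U_1,\dots,U_K}\big\|X-[\![G;U_1,\dots,U_K]\!]\big\|^2,\qquad \phi_R(X)=\|X\|^2-N\ell_R(X).$$

Here $G\in\mathbb R^{R_1\times\cdots\times R_K}$, $U_k\in\mathbb R^{N_k\times R_k}$, and the norm is the Frobenius norm. Thus $\ell_R$ is the residual error of [12], and $\phi_R$ is the fitted energy.

Let $Z$ have independent standard Gaussian entries, and suppose that $N_k/s\to\alpha_k\in(0,\infty)$ as $s\to\infty$. Our main result, Theorem 3.4, concerns the limit in probability

$$\phi_R(Z)/s\ \longrightarrow\ \mathcal E(\alpha_1R_1,\dots,\alpha_KR_K)^2, \tag{1}$$

where $\mathcal E$ is obtained by solving one scalar equation (Lemma 2.1). We prove that (1) holds **if and only if**

$$\prod_{k}R_k\ \ge\sum_{\emptyset\ne S\subseteq[K]}(-1)^{|S|-1}\gcd(R_k:k\in S)^2. \tag{2}$$

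For all other ranks, the fitted energy is smaller by a constant factor.

The right-hand side of (2) is the size of the union of the subgroups $(R_k^{-1}\mathbb Z/\mathbb Z)^2$ of $(\mathbb Q/\mathbb Z)^2$. Hence (2) holds whenever $\prod_kR_k\ge\sum_kR_k^2$, which describes a set of ranks of density one. It also holds for every $(m,\dots,m)$ and on the whole grid $\{5,10,15,20\}^3$ used in [12]. It fails for $(2,3,5)$.

We draw two consequences.

- **Optimizing the core gains nothing to leading order.** One fixed core attains (1). This also gives the limits for CP, tensor-train and tensor-ring approximation (Corollary 3.5).
- **Rank selection has a sharp penalty.** For a cubical tensor with a strong low-rank signal, a penalty above an explicit constant $\kappa_K$ per parameter finds the true rank, and a penalty below it overfits. We have $\kappa_K>2$, so AIC overfits (Corollary 5.3).

The upper bound comes from a Gaussian comparison. The covariance inequality it requires is false in general, but true when the overlap matrices $U_k^\top U_k'$ are symmetric and positive semidefinite. We enforce this by applying Talagrand's positivity principle to tensor powers of the factors.

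For the lower bound, we plant a random low-rank signal and use the fact that least squares cannot correlate with it better than the posterior mean does. The two bounds meet when every unfolding of the core has a flat spectrum. By geometric invariant theory, such a core exists precisely under (2).

## 2 Preliminaries

**Tensors** We write $T\times_kA$ for the result of applying the matrix $A$ in mode $k$, so that $[\![G;U_1,\dots,U_K]\!]=G\times_1U_1\cdots\times_KU_K$. The mode-$k$ unfolding of $T$ is $T_{(k)}$, and the Tucker rank of $T$ lists the ranks of its unfoldings. Let $\mathrm{St}(n,m)$ be the set of $n\times m$ matrices with orthonormal columns. Then

$$\phi_R(X)^{1/2}=\max_{\|G\|=1}\ \max_{U_k\in\mathrm{St}(N_k,R_k)}\langle X,[\![G;U_1,\dots,U_K]\!]\rangle .$$

A *core* will mean a real tensor $G$ of norm one. Its marginals $\rho_k(G)=G_{(k)}G_{(k)}^\top$ have trace one. A core of size $R$ is *balanced* if $\rho_k(G)=I/R_k$ for all $k$.

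**Noise** Throughout, $K\ge3$ and all ranks are fixed, and $N_k/s\to\alpha_k\in(0,\infty)$. We abbreviate $(\alpha_kR_k)_k$ to $\alpha R$. For random quantities, limits, $O(\cdot)$ and $o(\cdot)$ are meant in probability.

The standard net argument gives $\mathbf E\,\phi_{(1,\dots,1)}(Z)=O(s)$. Since $\phi_R\le(\prod_kR_k)\,\phi_{(1,\dots,1)}$, we have $\mathbf E\,\phi_R(Z)=O(s)$. In particular, simultaneously for all $T$ whose Tucker rank is at most a fixed bound,

$$|\langle Z,T\rangle|\le O(\sqrt s)\,\|T\|. \tag{3}$$

**The function $\mathcal E$** For $z\ge0$, let $q(z)\in[0,1)$ solve $q^2/(1-q)=z$, and put

$$g(z)=\tfrac12\big(q(z)-\log(1-q(z))\big).$$

Differentiation gives $g'(z)=(1-q)/(2q)$, so $g$ is increasing and strictly concave. For $n\in[0,\infty)^K$, define

$$e_n(c)=\frac c2+\frac1c\sum_kn_k\,g\Big(\frac{c^2}{n_k}\Big),\qquad \mathcal E(n)=\inf_{c>0}e_n(c),$$

where terms with $n_k=0$ are zero. Rescaling $c$ shows that $\mathcal E(tn)=\sqrt t\,\mathcal E(n)$. Each summand is concave in $n_k$, being the perspective of a concave function. Hence $\mathcal E$ is concave.

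**Lemma 2.1.** *Suppose that all $n_k>0$. Put $q_k=q(c^2/n_k)$ and*

$$\chi(c)=\frac12\Big(c^2+\sum_kn_k\big(q_k+\log(1-q_k)\big)\Big),\qquad a(c)=c+\frac1c\sum_kn_kq_k .$$

*Then $\chi$ has a unique positive zero $c_*$, it is negative on $(0,c_*)$, and $\chi'>0$ on $[c_*,\infty)$. Moreover, $a'=\chi'/c$ and*

$$\mathcal E(n)=e_n(c_*)=a(c_*).$$

*Proof.* We have $\chi(c)=\frac{c^2}{2}\big(1-\sum_k\gamma(q_k)\big)$, where

$$\gamma(q)=\frac{1-q}{q^2}\big(-q-\log(1-q)\big)=\frac12-\sum_{j\ge1}\frac{q^j}{(j+1)(j+2)} .$$

As $c$ increases, each $\gamma(q_k)$ decreases from $1/2$ to $0$ with negative derivative. Since $K\ge3$, the claims about $\chi$ follow. Using $zg'(z)=q(z)/2$, we find that $e_n'=\chi/c^2$ and $a=e_n+\chi/c$. These identities give the remaining claims. ∎

## 3 The Residual Error of a Noise Tensor

We derive the main theorem from three lemmas, whose proofs are in the appendices.

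For use in Section 5, we allow some columns of the factors to be frozen. Write $R=r+h$ with $r,h\in\mathbb Z_{\ge0}^K$. For a core $G$ of size $R$ and $V_k\in\mathrm{St}(N_k-r_k,h_k)$, put

$$T_V=[\![G;I_{r_1}\oplus V_1,\dots,I_{r_K}\oplus V_K]\!],\qquad W(G)=s^{-1/2}\max_V\langle Z,T_V\rangle .$$

When $r=0$, we have $\max_GW(G)=(\phi_R(Z)/s)^{1/2}$.

The first lemma bounds $W(G)$ in terms of the marginals of $G$.

**Lemma 3.1.** *Let $\lambda_{k,1},\dots,\lambda_{k,h_k}$ be the eigenvalues of the lower right $h_k\times h_k$ block of $\rho_k(G)$. For every $c>0$,*

$$\limsup_{s\to\infty}\mathbf E\,W(G)\le B_c(G):=\frac c2+\frac1c\sum_{k,i}\alpha_k\,g\Big(\frac{c^2\lambda_{k,i}}{\alpha_k}\Big).$$

The second shows that every balanced core attains this bound.

**Lemma 3.2.** *If $r=0$ and $G$ is balanced, then $\liminf_{s\to\infty}\mathbf E\,W(G)\ge\mathcal E(\alpha R)$.*

The third is the real form of a theorem of Bryan, Reichstein and Van Raamsdonk [5].

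**Lemma 3.3.** *A balanced core of size $R$ exists if and only if (2) holds.*

**Theorem 3.4.** *Let $K\ge3$, and let $R_1,\dots,R_K$ be positive integers.*

1. *If (2) holds, then $\phi_R(Z)/s\to\mathcal E(\alpha R)^2$. The limit is unchanged if the approximation must have orthonormal factors and a core proportional to any prescribed balanced core. Moreover, the normalized core $\hat G$ of an unrestricted best approximation with orthonormal factors satisfies $\rho_k(\hat G)\to I/R_k$ for all $k$.*
2. *If (2) fails, then there is $\delta>0$ such that $\phi_R(Z)/s\le\mathcal E(\alpha R)^2-\delta$ with probability tending to one.*

*Proof.* We begin with general $r$ and $h$. As a function of $Z$, the quantity $W(G)$ is $s^{-1/2}$-Lipschitz, so its variance is at most $1/s$. As a function of $G$, it is $O(1)$-Lipschitz by (3). Also, $B_c$ is continuous on the compact set of cores. Applying Lemma 3.1 on finer and finer finite nets gives

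$$\max_G\big(W(G)-B_c(G)\big)\le o(1). \tag{4}$$

Since $\sum_i\lambda_{k,i}\le1$ and $g$ is increasing and concave, Jensen's inequality gives $B_c(G)\le e_{\alpha h}(c)$. As $c$ is arbitrary,

$$\max_GW(G)\le\mathcal E(\alpha h)+o(1). \tag{5}$$

Now let $r=0$, and take $c=c_*$ from Lemma 2.1 with $n=\alpha R$. By strict concavity, $B_{c_*}(G)=\mathcal E(\alpha R)$ holds only for balanced $G$.

If (2) fails, there is no balanced core by Lemma 3.3. Compactness gives $\max_GB_{c_*}(G)<\mathcal E(\alpha R)$, and (4) proves part 2.

If (2) holds, a balanced core exists. For every such core, Lemma 3.2, the variance bound and (5) give $W(G)\to\mathcal E(\alpha R)$. Together with (5), this proves both limits in part 1. Finally, (4) forces $B_{c_*}(\hat G)\to\mathcal E(\alpha R)$, so $\hat G$ approaches the set of balanced cores by compactness. ∎

Rank one satisfies (2). Hence the limit in part 1 is also the rank-one limit for a Gaussian tensor of size $N_1R_1\times\cdots\times N_KR_K$.

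**Corollary 3.5.** *For a class $\mathcal C$ of tensors, consider $s^{-1}\big(\|Z\|^2-\inf_{T\in\mathcal C}\|Z-T\|^2\big)$.*

1. *For CP rank at most $m$, and also for Tucker rank at most $(m,\dots,m)$, the limit is $m\,\mathcal E(\alpha)^2$.*
2. *For tensor rings with bond dimensions $b_1,\dots,b_K$ and $b_0=b_K$, the limit is $\mathcal E\big((\alpha_kb_{k-1}b_k)_k\big)^2$. Tensor trains are the case $b_K=1$.*

*Proof.* The CP and tensor-ring classes both have the form $\{[\![G;U_1,\dots,U_K]\!]\}$, with $G$ fixed and the $U_k$ arbitrary. For CP, $G$ is the normalized identity tensor of size $(m,\dots,m)$. For a ring, $G$ has size $(b_{k-1}b_k)_k$ and is the normalized product of one identity matrix for each bond. Both cores are balanced. Each class therefore lies between the restricted and unrestricted classes in part 1 of Theorem 3.4. ∎

## 4 Related Work

Bounds of the correct order for $\phi_R(Z)$ are standard in tensor denoising; see Zhang and Xia [22]. Lebeau, Chatelain and Couillet [15] obtain precise asymptotics for low-Tucker-rank signals through the spectra of unfoldings. For matrices, information criteria in high dimension are studied by Bai, Choi and Fujikoshi [3].

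At rank one, $\phi_R(Z)^{1/2}$ is the injective norm, and that case of our theorem is not new. For cubical tensors, the upper bound of Dartois and McKenna [9] was matched by Bates and Sohn [4]; see also Stojnic [19]. Our constant $\sqrt{\kappa_K}$ is the spherical $K$-spin ground state energy of [2]. Subag [20] treated unequal dimensions assuming convergence of the free energy, which Chen and Mourrat [7] have since proved.

Higher ranks lead to non-convex spin glasses with vector spins. Chen, Ho and Issa [6] recently studied the limiting free energy of such models in general. We do not use their theory. Our contribution is the closed form, the optimization over the core, and the exact set of ranks for which the formula holds.

Our proofs borrow several ideas. The comparison in Appendix A is a one-step interpolation in the spirit of Guerra [10], and at rank one it resembles the lifted comparison in [19]. The positivity principle was used for injective norms in [4]. Asymptotic symmetry of matrix overlaps is due to Panchenko [17], and we give a short derivation of the version we need. The area inequality in Appendix B is a variant of an argument of Zadik [21]; see also Pathak and Zhivotovskiy [18]. Its sharpness here parallels the optimality of maximum likelihood in rank-one tensor PCA, proved by Jagannath, Lopatto and Miolane [13].

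## 5 Rank Selection

We now add a signal. Let $X=Y+Z$, where $Y$ is deterministic and has fixed Tucker rank $r$, with all $r_k\ge1$. Let $\theta$ be the smallest nonzero singular value among the unfoldings of $Y$, and assume that

$$\theta/\sqrt s\to\infty .$$

A subtensor sampled without replacement from a signal-plus-noise tensor, as in the experiments of [12], is again a signal plus independent noise. If its signal has entries of order one and well-conditioned unfoldings, then $\theta$ has order $s^{K/2}$.

By rotation invariance, we may assume that $Y$ is supported on the first $r_k$ indices of each mode. Let $Z'$ be the subtensor of $Z$ obtained by deleting these indices in every mode. We put $\phi_h=0$ if some $h_k=0$.

**Lemma 5.1.** *For $h\in\mathbb Z_{\ge0}^K$,*

$$\frac{\phi_h(Z')}s-o(1)\ \le\ \frac{\|Z\|^2-N\ell_{r+h}(X)}s-\sum_k\alpha_kr_k\ \le\ \Big(\max_GW(G)\Big)^2+o(1).$$

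**Theorem 5.2.** *For every $h\in\mathbb Z_{\ge0}^K$,*

$$N\ell_{r+h}(X)\ \ge\ \|Z\|^2-s\Big(\sum_k\alpha_kr_k+\mathcal E(\alpha h)^2+o(1)\Big).$$

*Equality holds if $h=0$, or if $h$ has positive entries and satisfies (2).*

*Proof.* In Lemma 5.1, apply (5) on the right and Theorem 3.4 on the left. ∎

Thus each true parameter absorbs one unit of noise, whereas the superfluous parameters together absorb $s\,\mathcal E(\alpha h)^2$ units in the equality cases.

Now let $N_1=\cdots=N_K=s$, and consider

$$\mathrm{IC}_\kappa(R)=N\log\ell_R(X)+\kappa\Big(\prod_kR_k+\sum_kR_k(s-R_k)\Big).$$

AIC is the case $\kappa=2$. Put $\kappa_K=\mathcal E(1,\dots,1)^2/K$. By Lemma 2.1,

$$\kappa_K=\frac{\big(q+K(1-q)\big)^2}{K(1-q)},\qquad\text{where }\gamma(q)=\frac1K. \tag{6}$$

Table 1: The critical penalty per parameter, from (6).

| Order $K$ | 2 (classical) | 3 | 4 | 5 | $K\to\infty$ |
|---|---|---|---|---|---|
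| $\kappa_K$ | 2 | 2.75 | 3.22 | 3.56 | $(1+o(1))\log K$ |

**Corollary 5.3.** *Fix $\kappa$. Each of the following holds with probability tending to one.*

1. *If $\kappa>\kappa_K$, then $r$ is the unique minimizer of $\mathrm{IC}_\kappa$ on any fixed finite set of ranks containing $r$.*
2. *If $\kappa<\kappa_K$, then $\mathrm{IC}_\kappa(r+(j,\dots,j))$ is strictly decreasing on any fixed finite range of integers $j\ge0$.*

*Moreover, $\kappa_K>2$ for every $K\ge3$.*

*Proof.* We have $\|Z\|^2=(1+o(1))N$. Expanding the logarithm in Theorem 5.2 gives

$$\frac{\mathrm{IC}_\kappa(r+h)-\mathrm{IC}_\kappa(r)}{s}\ge\kappa\sum_kh_k-\mathcal E(h)^2-o(1).$$

For $h=(j,\dots,j)$ this is an equality, with limit $jK(\kappa-\kappa_K)$. This proves part 2.

Symmetry, concavity and homogeneity of $\mathcal E$ give $\mathcal E(h)^2\le\kappa_K\sum_kh_k$. Hence, for $\kappa>\kappa_K$, every rank $r+h$ with $h\ne0$ loses to $r$.

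If instead $R_k<r_k$ for some $k$, every $T$ of Tucker rank at most $R$ satisfies $\|T-Y\|\ge\theta$. By (3), $N\ell_R(X)\ge\|Z\|^2+\theta^2/2$ with probability tending to one. Therefore $(\mathrm{IC}_\kappa(R)-\mathrm{IC}_\kappa(r))/s\to\infty$, which completes part 1.

Finally, $\gamma(1/2)=2\log2-1>1/3$, so $q>1/2$ in (6). The AM–GM inequality gives $\kappa_K\ge4q>2$. ∎

## 6 Discussion

We have not determined the limit for every rank that violates (2). Some of these ranks are harmless. If $R_k>\prod_{j\ne k}R_j$, then lowering $R_k$ to this product does not change $\ell_R$, and the new rank has a balanced core, whose mode-$k$ unfolding is a multiple of the identity. For ranks such as $(2,3,5)$, we prove only the strict inequality.

Our results concern fixed ranks, Gaussian noise and the global minimum. A local solver may absorb less noise, in which case its critical penalty could be smaller than $\kappa_K$.

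# Supplementary Material

## A Proof of Lemma 3.1

For a probability measure $\nu$ and a function $p$, let $\nu_p$ be the probability measure proportional to $e^p\nu$.

**Lemma A.1** (Talagrand's positivity principle [16, Theorem 1])**.** *For every $\epsilon>0$ there is $v<\infty$ with the following property. On the unit sphere of any Euclidean space there is a random function $p$, which is a mixture of centered Gaussian processes of variance at most $v$, such that every probability measure $\nu$ satisfies*

$$\mathbf E\,\nu_p^{\otimes2}\{\langle z,z'\rangle\le-\epsilon\}\le\epsilon .$$

We need a version for matrices. Let $\mathcal P$ denote the set of symmetric matrices $Q$, of the relevant size, with $0\preceq Q\preceq I$.

**Lemma A.2.** *For every $h$ and $\eta>0$ there is $v<\infty$ with the following property. On any finite set $\Sigma\subset\prod_k\mathrm{St}(N_k-r_k,h_k)$ there is a random function $p$, with $\mathbf E\,p(V)=0$ and $\mathbf E\,e^{p(V)}\le e^v$ for all $V$, such that every probability measure $\nu$ on $\Sigma$ satisfies*

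$$\mathbf E\,\nu_p^{\otimes2}\big\{\operatorname{dist}(V_k^\top V_k',\mathcal P)\ge\eta\text{ for some }k\big\}\le\eta .$$

*Proof.* Let $Q\notin\mathcal P$ be a real square matrix of operator norm at most one. There is a complex vector $x$ with $x^*Qx\notin[0,\infty)$, so some power $(x^*Qx)^m$ has negative real part. Writing $x^{\otimes m}=y+\mathrm iy'$, we have

$$\operatorname{Re}\,(x^*Qx)^m=y^\top Q^{\otimes m}y+y'^\top Q^{\otimes m}y' .$$

Hence $w^\top Q^{\otimes m}w<0$ for some real unit vector $w$.

This condition is open in $Q$, and the contractions at distance at least $\eta$ from $\mathcal P$ form a compact set. We can therefore choose $\epsilon>0$ and a finite list of $L$ tests $(k,m,w)$ so that each such $h_k\times h_k$ contraction has $w^\top Q^{\otimes m}w\le-\epsilon$ for some test belonging to mode $k$. Decrease $\epsilon$ so that $L\epsilon\le\eta$. These choices depend only on $h$ and $\eta$.

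For each test, $z(V)=V_k^{\otimes m}w$ is a unit vector, and

$$\langle z(V),z(V')\rangle=w^\top(V_k^\top V_k')^{\otimes m}w .$$

Take independent functions from Lemma A.1, one per test. Compose each with its map $z$, and let $p$ be their sum. The moment bounds on $p$ are immediate.

For a given test, condition on the other summands and absorb them into $\nu$. Lemma A.1 bounds the probability that this test has value at most $-\epsilon$ by $\epsilon$. A union bound finishes the proof. ∎

We also use the following estimate for a standard Gaussian vector $\xi$ of dimension at most $n$:

$$\log\mathbf E\,e^{t\|\xi\|}\le t^2/2+n\,g(t^2/n)\qquad(t\ge0). \tag{7}$$

For $t>0$, take $q=q(t^2/n)$ and use $t\|\xi\|\le t^2/(2q)+q\|\xi\|^2/2$. This gives the bound $t^2/(2q)-\frac n2\log(1-q)$. Since $t^2/(2q)=t^2/2+nq/2$, we obtain (7).

*Proof of Lemma 3.1.* Let $\bar\rho_k$ be the block of $\rho_k(G)$ in the statement. Put

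$$\tau=\sum_k\operatorname{tr}\bar\rho_k,\qquad J=\lceil e^{c^2\tau s/2}\rceil .$$

Let $\Sigma$ be a $\delta$-net of $\prod_k\mathrm{St}(N_k-r_k,h_k)$ with $\log|\Sigma|=O_\delta(s)$. The difference of two tensors $T_V$ has Tucker rank at most $2R$. Restricting $V$ to $\Sigma$ therefore changes $\mathbf E\,W(G)$ by $O(\delta)$.

On $\Sigma\times[J]$, define the Gaussian processes

$$H_1(V,j)=\langle Z,T_V\rangle+\sqrt\tau\,\zeta_j,\qquad H_0(V,j)=\sum_k\langle\Gamma_{k,j},V_k\bar\rho_k^{1/2}\rangle+\zeta_j' .$$

The scalars $\zeta_j,\zeta'_j$ and the entries of the matrices $\Gamma_{k,j}$ are fresh independent standard Gaussians. Both processes have variance $1+\tau$. With $Q_k=V_k^\top V_k'$, the covariance of $H_1$ minus that of $H_0$ at the pair $(V,j),(V',j')$ is

$$\Delta=\langle T_V,T_{V'}\rangle+\mathbf 1_{j=j'}\Big(\sum_k\operatorname{tr}\big(\bar\rho_k(I-Q_k)\big)-1\Big).$$

Here $\langle T_V,T_{V'}\rangle=\langle G,\bigotimes_k(I_{r_k}\oplus Q_k)\,G\rangle$.

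Suppose that all $Q_k\in\mathcal P$. The operators $I_{r_k}\oplus Q_k$ act on different modes, so they are commuting symmetric operators with spectra in $[0,1]$. The scalar inequalities $\prod_kx_k\ge0$ and $1-\prod_kx_k\le\sum_k(1-x_k)$ on $[0,1]^K$ then give $\Delta\ge0$. For general contractions $Q_k$, the quantity $\Delta$ is bounded and Lipschitz in the $Q_k$, uniformly in $s$.

Fix $b>0$, take an independent $p$ from Lemma A.2, and put

$$\Psi(u)=\mathbf E\log\sum_{V,j}\exp\Big(b\sqrt s\big(\sqrt u\,H_1(V,j)+\sqrt{1-u}\,H_0(V,j)\big)+p(V)\Big).$$

Gaussian integration by parts gives $\Psi'(u)=-\frac{b^2s}2\mathbf E\langle\Delta\rangle_u$, where $\langle\cdot\rangle_u$ averages over two independent samples from the associated Gibbs measure. The marginal of that measure on $\Sigma$ is $\nu_p$ for a random $\nu$ independent of $p$. Lemma A.2 thus gives

$$\Psi'(u)\le Cb^2s\eta ,$$

where $C$ depends only on $G$.

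By Jensen's inequality, $0\le\mathbf E\log\int e^p\,d\nu\le v$ for every $\nu$. Comparing each sum with its largest term, we obtain

$$\mathbf E\max H_1\le\mathbf E\max H_0+\frac{\log(J|\Sigma|)+v}{b\sqrt s}+Cb\eta\sqrt s . \tag{8}$$

It remains to evaluate the two maxima. The usual asymptotics for the maximum of $J$ independent Gaussians gives

$$s^{-1/2}\,\mathbf E\max H_1\ge\mathbf E\,W(G)+c\tau-O(\delta)-o(1).$$

For each $j$, diagonalizing the $\bar\rho_k$ shows that

$$\max_VH_0(V,j)\le\zeta_j'+\sum_{k,i}\sqrt{\lambda_{k,i}}\,\|\xi_{k,i,j}\|,$$

where the $\xi_{k,i,j}$ are independent standard Gaussian vectors of dimension at most $N_k$. Taking exponential moments with parameter $c\sqrt s$ and using (7), we get

$$\begin{aligned}\mathbf E\max H_0&\le\frac1{c\sqrt s}\Big(\log J+\frac{c^2s(1+\tau)}2+\sum_{k,i}N_k\,g\Big(\frac{c^2s\lambda_{k,i}}{N_k}\Big)\Big)\\&=\sqrt s\,\big(c\tau+B_c(G)+o(1)\big).\end{aligned}$$

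Insert both estimates into (8) and divide by $\sqrt s$. The terms $c\tau$ cancel. Let $s\to\infty$, then $\eta\to0$, then $b\to\infty$, and finally $\delta\to0$. ∎

## B Proof of Lemma 3.2

Put $n=\alpha R$. By homogeneity of $\mathcal E$, we may take $s=\sum_kN_k$. We may also assume that $s$ runs through all large integers, by passing to a subsequence that realizes the lower limit and filling in the missing sizes.

Let $T_0=[\![G;U_1,\dots,U_K]\!]$, where the $U_k\in\mathrm{St}(N_k,R_k)$ are uniformly distributed and independent of each other and of $Z$. For $\beta\ge0$, define

$$Y_\beta=\beta\sqrt s\,T_0+Z,\qquad F_s(\beta)=\frac1s\mathrm{KL}(Y_\beta\,\|\,Z),\qquad m_s(\beta)=\mathbf E\big\|\mathbf E[T_0\mid Y_\beta]\big\|^2,$$

where KL is the relative entropy between the laws. The I-MMSE identity [11] gives $F_s'(\beta)=\beta m_s(\beta)$. We have $0\le m_s\le1$, and hence $0\le F_s(\beta)\le\beta^2/2$.

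We bound $F_s$ using the following theorem.

**Lemma B.1** (Chen, Mourrat and Xia [8, Theorem 1.1])**.** *Fix $d$ and $A\in(\mathbb R^d)^{\otimes K}$. For each $s$, let $\Xi\in\mathbb R^{s\times d}$ be random with $\|\Xi\|^2\le sd$. For $t\ge0$ and a $d\times d$ matrix $M\succeq0$, observe*

$$\Big(\sqrt{2t/s^{K-1}}\ \Xi^{\otimes K}A,\ \ \Xi\sqrt{2M}\Big)$$

*in independent standard Gaussian noise. Let $\mathcal F_s(t,M)$ be $1/s$ times the log-likelihood ratio of this model against pure noise, evaluated at the observation. Suppose that:*

- *$\mathbf E\,\mathcal F_s(0,\cdot)$ converges pointwise to a $C^1$ function $\psi$;*
- *$\mathbf E\sup_D|\mathcal F_s-\mathbf E\mathcal F_s|^2\to0$ for every compact set $D$ of parameters $(t,M)$.*

*Then*

$$\lim_{s\to\infty}\mathbf E\,\mathcal F_s(t,0)=\sup_{Q\succeq0}\ \inf_{M\succeq0}\big\{t\langle A,Q^{\otimes K}A\rangle+\psi(M)-\langle Q,M\rangle\big\}.$$

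**Lemma B.2.** *If $G$ is balanced, then $\limsup_sF_s(\beta)\le f(\beta):=\max_{x\in[0,1)^K}\Phi_\beta(x)$, where*

$$\Phi_\beta(x)=\frac12\Big(\beta^2\prod_kx_k+\sum_kn_k\big(x_k+\log(1-x_k)\big)\Big).$$

*Proof.* Take $d=\sum_kR_k$ and $\Xi=\sqrt s\,(U_1\oplus\cdots\oplus U_K)$, so that $\|\Xi\|^2=sd$. Let $A$ equal $G$ in block $(1,2,\dots,K)$ and zero elsewhere. Then $\Xi^{\otimes K}A$ is $s^{K/2}T_0$ padded with zeros. Thus $F_s(\beta)=\mathbf E\,\mathcal F_s(\beta^2/2,0)$.

We first compute $\psi$. Realize $U_k$ as the polar factor of a standard Gaussian matrix $\Gamma_k$, so that $\mathbf E\|U_k-\Gamma_k/\sqrt{N_k}\|^2\to0$. Let $S=\Xi\sqrt{2M}$, and let $S'$ be the same signal with $\Gamma_k/\sqrt{N_k}$ in place of $U_k$.

Observe $(\sqrt u\,S,\sqrt{1-u}\,S')$ in Gaussian noise. By I-MMSE, the derivative in $u$ of the relative entropy against pure noise is

$$\tfrac12\mathbf E\big(\|\mathbf E[S\mid\text{obs}]\|^2-\|\mathbf E[S'\mid\text{obs}]\|^2\big).$$

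Its absolute value is at most $\frac12(\mathbf E\|S-S'\|^2\,\mathbf E\|S+S'\|^2)^{1/2}=o(s)$. We may therefore use the Gaussian signal $S'$, whose rows are independent. Writing $M_k$ for the diagonal blocks of $M$, the Gaussian relative entropy formula gives the $C^1$ limit

$$\psi(M)=\sum_k\Big(\operatorname{tr}M_k-\frac{\alpha_k}2\log\det\big(I+2M_k/\alpha_k\big)\Big).$$

Next we check concentration. The group $\prod_kO(N_k)$ preserves the laws of $\Xi$ and of the noise, and acts transitively on the support of $\Xi$. Hence the conditional law of $\mathcal F_s$ given $\Xi$ does not depend on $\Xi$. For fixed $\Xi,t,M$, the value $\mathcal F_s(t,M)$ is an $O(s^{-1/2})$-Lipschitz function of the noise. Its variance is therefore $O(1/s)$.

On a compact set, $\mathcal F_s$ is Lipschitz in $(\sqrt t,\sqrt M)$ with constant at most

$$C\big(1+s^{-1/2}\phi_R(Z)^{1/2}+s^{-1/2}\|\tilde Z\|\big),$$

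where $\tilde Z\in\mathbb R^{s\times d}$ is the noise in the second observation. This constant is bounded in $L^2$. A finite net now gives the required uniform concentration.

We can thus apply Lemma B.1. Let $Q_k$ be the diagonal blocks of $Q$, with eigenvalues $x_{k,i}$. To bound the infimum from above, restrict $M$ to be block diagonal, with $M_k$ diagonal in an eigenbasis of $Q_k$. For $0\le x<1$,

$$\inf_{y\ge0}\Big\{y(1-x)-\frac{\alpha_k}2\log(1+2y/\alpha_k)\Big\}=\frac{\alpha_k}2\big(x+\log(1-x)\big).$$

For $x\ge1$ the infimum is $-\infty$, so we may assume that all $x_{k,i}<1$.

Write $G$ in these eigenbases. Since $G$ is balanced, the numbers $G_{i_1\cdots i_K}^2$ form a probability distribution with uniform marginals. The value at $Q$ is therefore at most

$$\sum_{i_1,\dots,i_K}G_{i_1\cdots i_K}^2\,\Phi_\beta(x_{1,i_1},\dots,x_{K,i_K})\le f(\beta).\qquad∎$$

We now relate $f$ to the functions of Lemma 2.1. Put $\beta(c)=c/\sqrt{\prod_kq_k}$ and $\beta_*=\beta(c_*)$.

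**Lemma B.3.** *The map $c\mapsto\beta(c)$ is an increasing diffeomorphism from $[c_*,\infty)$ to $[\beta_*,\infty)$. We have $f=0$ on $[0,\beta_*]$. For $\beta=\beta(c)$ with $c>c_*$, we have $f(\beta)=\chi(c)$ and $f'(\beta)=c^2/\beta$.*

*Proof.* A point $x\in(0,1)^K$ is critical for $\Phi_\beta$ exactly when

$$\beta^2\prod_jx_j=\frac{n_kx_k^2}{1-x_k}\quad\text{for every }k .$$

Calling the common value $c^2$, this says that $x_k=q(c^2/n_k)$ and $\beta=\beta(c)$. The critical value is $\chi(c)$.

Differentiating along this curve of critical points gives $\chi'(c)=c^2\beta'(c)/\beta(c)$. Thus $\beta'>0$ on $[c_*,\infty)$. Since $\beta(c)\ge c$, the first claim follows.

We always have $f\ge\Phi_\beta(0)=0$. If $f(\beta)>0$, a maximizer has no zero coordinate, so it is a critical point with $\chi(c)>0$. This forces $c>c_*$ and $\beta=\beta(c)>\beta_*$.

Conversely, $f(\beta(c))\ge\chi(c)>0$ for $c>c_*$. Injectivity of $\beta(\cdot)$ on this range then gives $f(\beta(c))=\chi(c)$. The formula for $f'$ follows by the chain rule. ∎

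*Proof of Lemma 3.2.* Define

$$w_s(\beta)=s^{-1/2}\,\mathbf E\max_V\langle Y_\beta,T_V\rangle .$$

This function is convex, $w_s(0)=\mathbf E\,W(G)$, and $w_s(\beta)\ge\beta$. Let $\hat T$ be a maximizing tensor, chosen measurably from $Y_\beta$. Then $\mathbf E\langle\hat T,T_0\rangle$ is a subgradient of $w_s$ at $\beta$, and

$$\mathbf E\langle\hat T,T_0\rangle=\mathbf E\big\langle\hat T,\mathbf E[T_0\mid Y_\beta]\big\rangle\le\sqrt{m_s(\beta)} .$$

For every $L>0$, we obtain the area inequality

$$\mathbf E\,W(G)\ge L-\int_0^L\sqrt{m_s(\beta)}\,d\beta . \tag{9}$$

By Lemmas B.2 and B.3, $\int_0^{\beta_*}\beta m_s(\beta)\,d\beta=F_s(\beta_*)\to0$. Since $0\le m_s\le1$, it follows that $\int_0^{\beta_*}\sqrt{m_s}\,d\beta\to0$.

Take $L=\beta(\bar c)$ with $\bar c>c_*$, and let $c(\beta)$ be the inverse map on $[\beta_*,L]$. The AM–GM inequality gives

$$\sqrt{m_s(\beta)}\le\frac{c(\beta)}{2\beta}+\frac{\beta m_s(\beta)}{2c(\beta)}=\frac{f'(\beta)+F_s'(\beta)}{2c(\beta)} .$$

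Integration by parts gives

$$\int_{\beta_*}^L\frac{F_s'}{c}\,d\beta=\frac{F_s(L)}{\bar c}-\frac{F_s(\beta_*)}{c_*}+\int_{\beta_*}^LF_s\,\frac{c'}{c^2}\,d\beta .$$

Here $c'>0$, the functions $F_s$ are uniformly bounded, and $f(\beta_*)=0$. By Lemma B.2 and the reverse Fatou lemma, the upper limit of this expression is at most $\int_{\beta_*}^L(f'/c)\,d\beta$. Lemma 2.1 now yields

$$\limsup_{s\to\infty}\int_0^L\sqrt{m_s}\,d\beta\le\int_{c_*}^{\bar c}\frac{\chi'(c)}c\,dc=a(\bar c)-\mathcal E(n).$$

Finally, $L\ge\bar c$ and $a(\bar c)\le\bar c+\sum_kn_k/\bar c$. Thus (9) gives

$$\liminf_{s\to\infty}\mathbf E\,W(G)\ge\mathcal E(n)-\frac1{\bar c}\sum_kn_k .$$

Letting $\bar c\to\infty$ completes the proof. ∎

## C Proof of Lemma 3.3

The main theorem of [5] states that a *complex* tensor with $G_{(k)}G_{(k)}^*=I/R_k$ for all $k$ exists if and only if (2) holds. It remains to obtain a real tensor from a complex one.

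By the Kempf–Ness theorem [14], such a complex tensor has minimal norm in its orbit under $\prod_k\mathrm{SL}_{R_k}(\mathbb C)$. Its orbit closure therefore avoids zero, so there is a nonzero homogeneous invariant polynomial $P$ of positive degree. A nonzero polynomial cannot vanish on all real tensors.

Let $G$ maximize $|P|$ on the real unit sphere. By invariance and homogeneity, $G$ has minimal norm in its orbit under $\prod_k\mathrm{SL}_{R_k}(\mathbb R)$. For every symmetric traceless matrix $A$, differentiating $\|G\times_ke^{tA}\|^2$ at $t=0$ gives $\operatorname{tr}(A\rho_k(G))=0$. Hence $\rho_k(G)=I/R_k$. ∎

## D Proof of Lemma 5.1

Let $P_k$ be the projection onto the first $r_k$ coordinates of mode $k$. Every error tensor below has bounded Tucker rank. By (3), an error of norm $o(\sqrt s)$ therefore changes an inner product with $Z$ by $o(s)$.

**Upper bound** Write a best rank-$(r+h)$ approximation as $\hat PX$, where $\hat P=\bigotimes_k\hat P_k$ and $\hat P_k$ is an orthogonal projection of rank $r_k+h_k$. Put $D=\hat PX-Y$. Comparison with the candidate $Y$ gives $\|D\|^2\le2\langle Z,D\rangle$, so $\|D\|=O(\sqrt s)$.

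Let $E=(I-\hat P)Y$ and $E_k=Y\times_k(I-\hat P_k)$. Then $\|E_k\|\le\|E\|\le\|D\|$, and consequently

$$\|(I-\hat P_k)P_k\|\le\|E_k\|/\theta=o(1). \tag{10}$$

Expanding the residual gives

$$\|Z\|^2-N\ell_{r+h}(X)=\|\hat PZ\|^2-2\langle Z,E\rangle-\|E\|^2 . \tag{11}$$

We first bound $\|\hat PZ\|$. By (10), the space $\operatorname{range}\hat P_k\cap\ker P_k$ has dimension $h_k$ with probability tending to one. Let $\Pi_k$ project onto its direct sum with $\operatorname{range}P_k$. The projections $\Pi_k$ and $\hat P_k$ have equal rank and $\|(I-\hat P_k)\Pi_k\|=o(1)$, so $\|\Pi_k-\hat P_k\|=o(1)$.

Every unit tensor in the range of $\hat P$ is thus within $o(1)$ of its image under $\Pi=\bigotimes_k\Pi_k$. It follows that

$$\|\hat PZ\|\le\|\Pi Z\|+o(\sqrt s)\le\sqrt s\,\big(\max_GW(G)+o(1)\big).$$

For the other terms of (11), telescoping gives

$$E=\sum_kE_k\times_1\hat P_1\cdots\times_{k-1}\hat P_{k-1}.$$

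Since $E_k\times_jP_j=E_k$ for $j\ne k$, (10) implies that $\|E-\sum_kE_k\|=o(\sqrt s)$. The tensor $\sum_kE_k$ lies in the deterministic linear space

$$\mathcal L=\Big\{\sum_kY\times_kA_k:A_k\in\mathbb R^{N_k\times N_k}\Big\},$$

whose dimension is at most $\sum_kN_kr_k$. Completing the square, we get

$$-2\langle Z,E\rangle-\|E\|^2\le\|\operatorname{proj}_{\mathcal L}Z\|^2+o(s)\le s\sum_k\alpha_kr_k+o(s).$$

Substituting both bounds into (11) proves the upper bound.

**Lower bound** The spaces

$$\mathcal L_k=\{Y\times_kA:A=(I-P_k)AP_k\}$$

are mutually orthogonal and have dimensions $(N_k-r_k)r_k$. Let $L_k=Y\times_kA_k$, with $A_k=(I-P_k)A_kP_k$, be the projection of $Z$ onto $\mathcal L_k$. Then $\|L_k\|^2=(\alpha_kr_k+o(1))s$ and $\|A_k\|\le\|L_k\|/\theta=o(1)$.

Hence $Y'=[\![Y;I+A_1,\dots,I+A_K]\!]$ has Tucker rank at most $r$ and satisfies

$$\Big\|Y'-Y-\sum_kL_k\Big\|=o(\sqrt s).$$

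Let $T'$ be a best rank-$h$ approximation of $Z'$, padded with zeros, or zero if some $h_k=0$. It is orthogonal to every $\mathcal L_k$, and $Y'+T'$ has Tucker rank at most $r+h$. Therefore

$$\|Z\|^2-N\ell_{r+h}(X)\ge\|Z\|^2-\|X-Y'-T'\|^2=\sum_k\|L_k\|^2+\phi_h(Z')+o(s),$$

which is the lower bound. ∎
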